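# NEARLY TIGHT SMOOTHED BOUNDS FOR CYCLIC *k*-TRANSFERS IN EUCLIDEAN VEHICLE ROUTING

Claude

*Autonomous unpublished manuscript*

This paper asks whether randomness in the demand locations removes the poor local optima of the cyclic $k$-transfer algorithms of Thompson and Psaraftis. We consider $m$ vehicles and unit demands drawn independently from densities bounded by $\phi$ on the unit square. For fixed $k$, and $\phi$ bounded away from 1, we determine the largest possible expected ratio of the worst local optimum to the optimum, up to a factor polylogarithmic in $m$. It is $\min\{m,\sqrt{\phi m}\}$ with one depot and $\sqrt{\phi m}$ with several. The upper bounds hold for every feasible assignment with optimally sequenced routes, so local optimality adds almost nothing to the guarantee. We also give a single region, of area arbitrarily close to 1, on which uniformly distributed demands have ratio $m^{1/2-o(1)}$ for infinitely many $m$. Our regions are specially constructed, and the uniform distribution on the whole square remains open.

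*Subject classifications:* Analysis of algorithms: smoothed analysis of local search. Transportation, vehicle routing: cyclic transfers.

---

A solution to a vehicle routing problem (VRP) assigns demands to vehicles and sequences each route. Cyclic $k$-transfers (Thompson 1988, Thompson and Orlin 1989) improve the assignment by passing $k$ demands from route to route around a cycle of any length. Thompson and Psaraftis (1993) prove that their worst-case ratio in the Euclidean plane equals $m$, the number of vehicles, with one depot, and is unbounded with several depots.

Both of their examples stack $k+1$ demands at single points. The authors regard such instances as untypical, and compare cyclic transfers to edge exchange methods for the traveling salesman problem (TSP), which do far better in practice than in the worst case. For the TSP, later work has supported this view. The expected ratio of the worst 2-optimal tour is constant for uniformly random points (Chandra, Karloff and Tovey 1999), and is $O(\sqrt\phi)$ for independent points with any densities bounded by $\phi$ (Englert, Röglin and Vöcking 2014). We know of no corresponding analysis of transfers between capacitated routes.

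In this paper, we show that the second of these guarantees has no counterpart for cyclic $k$-transfers. Fix $k$. Deleting a suitable fraction $O(1/\log m)$ of the unit square, and drawing demands uniformly from the rest, produces with high probability a local optimum that costs $\sqrt m/(\log m)^{O(1)}$ times the optimum. This solution uses the minimum number of vehicles, and each of its routes is an optimal tour. On the other hand, the worst of *all* feasible assignments has expected ratio $O(\sqrt m)$. Bounded densities thus reduce the ratio $m$ to about $\sqrt m$ and no further, and the local search is responsible for almost none of the reduction.

The paper has four sections. Section 1 defines the neighborhood and the probabilistic model. Section 2 derives the bounds for one and several depots. Section 3 gives the construction on which the lower bounds rest. Finally, Section 4 discusses the scope of the results.

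## 1. CYCLIC TRANSFERS AND RANDOM DEMANDS

An instance has $N$ unit demands in the plane and $m\le N$ vehicles of capacity $Q$, with $N\le mQ$. In the single-depot VRP all vehicles share a depot. In the multidepot VRP each vehicle has its own depot, and depots may coincide. Let $f(I)$ be the length of a shortest tour through a demand set $I$ and the depot of its vehicle. The cost $f(S)$ of a solution $S$ is the sum of these lengths, and OPT is the minimum cost. Routes may be empty.

A *$k$-move* is a feasible reassignment in which each route gives up at most $k$ demands and receives at most $k$. A solution is *$k$-stable* if no $k$-move lowers its cost. Every cyclic $k$-transfer is a $k$-move, whatever its length, with or without dummy demands. A $k$-stable solution is therefore cyclic $k$-transfer optimal. Since its routes are optimal tours, it is also optimal for the least-cost insertion transfers of Thompson and Psaraftis, and for SWAP* (Vidal 2022). All our lower bounds use $k$-stable solutions.

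We use the form of smoothed analysis (Spielman and Teng 2004) due to Beier and Vöcking (2004). An adversary chooses $N$, $Q$, the depots in $[0,1]^2$, and for each demand a density on $[0,1]^2$ bounded by $\phi$. The demands are then drawn independently. The *smoothed ratio* is the supremum, over these choices, of

$$\mathbb E\big[\max\{f(S)/\mathrm{OPT}: S\text{ is cyclic $k$-transfer optimal}\}\big].$$

We denote it by $R_{sm}$ for one depot and $R_{sm}^{md}$ for several.

Throughout, $m$ exceeds an absolute constant, and $L$ is any integer with

$$L\ge\max\{k,\ 200\ln m\}.$$

In particular, $L$ is large. Constants in asymptotic notation are absolute. We write $|pq|$ for distance and $|B|$ for area, and use four elementary facts.

**F1.** Deleting a demand does not increase $f$. Adding a demand within distance $\rho$ of an existing stop increases $f$ by at most $2\rho$.

**F2.** Any $j$ points in an $a\times b$ rectangle lie on a tour of length $O(\sqrt{jab}+a+b)$. This is the strip method (Few 1955).

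**F3.** For a single-depot instance with demand set $X$ in a square of side $Z$, we have $f(X)\le\mathrm{OPT}\le f(X)+3mZ$. The upper bound comes from cutting one tour into $m$ pieces (see Haimovich and Rinnooy Kan 1985).

**F4.** If $z$ is at distance at least $\delta$ from a segment $pq$ of length $D$, then the *detour* $|pz|+|zq|-|pq|$ is at least $\sqrt{D^2+4\delta^2}-D\ge 2\delta^2/(D+\delta)$.

## 2. SMOOTHED ANALYSIS

The upper bound makes no use of local optimality. As in the analyses of 2-opt cited above, we bound the solution and the optimum separately.

**Theorem 1.** *We have $R_{sm}=O(\min\{m,\sqrt{\phi m}\})$ and $R^{md}_{sm}=O(\sqrt{\phi m})$. These bounds hold even if the maximum ranges over all feasible solutions.*

**Proof.** By F2 and concavity, every solution costs $O(\sqrt{mN})$. Let $d_i$ be the distance from demand $i$ to the nearest other demand or depot, so that $\mathrm{OPT}\ge\sum_i d_i$. Since $\Pr(d_i\le x)\le 2\pi\phi Nx^2$, integration gives $\mathbb E[1/d_i]\le2\sqrt{2\pi\phi N}$. By the inequality of arithmetic and harmonic means,

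$$\mathbb E[1/\mathrm{OPT}]\le N^{-2}\sum_i\mathbb E[1/d_i]=O(\sqrt{\phi/N}).$$

This gives the bound $O(\sqrt{\phi m})$. With one depot, each route costs at most OPT by F1 and F3, which gives Thompson's bound $m$. ∎

Our main construction adds a small set $G$ to a given region $B$ and thereby creates poor stable solutions. It is convenient to magnify the square to side $Z=4L^2$. Put the depot at $o=(0,L)$, and let

$$H=[-10,10]\times[-10,L],\qquad H'=[-10,10]\times[-10,2L/3].$$

The rectangles and the square in the next statement may have any orientation.

**Theorem 2.** *Let $m\ge L^{31}$ and $1\le\phi\le m$. Let $B$ be a finite union of rectangles with disjoint interiors and sides at least $1/m$, with $|B|=Z^2/\phi$. Suppose that $B\cup H$ lies in a square of side $Z$, and that*

$$\operatorname{dist}(B,H)\ge1,\qquad \operatorname{dist}\big(H',\operatorname{conv}(B\cup\{o\})\big)\ge1.\tag{1}$$

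*Then there are a finite union $G\subset H'$ of disjoint rectangles with $|G|\le|B|/L$, and integers $N,Q$ with $\lceil N/Q\rceil=m$, such that the following holds. If $N$ demands are drawn independently and uniformly from $B\cup G$, then with probability at least $1-1/m$ some $L$-stable solution costs at least $L^{-31}\sqrt{\phi m}\cdot\mathrm{OPT}$.*

We prove Theorem 2 in Section 3. Its first consequence concerns the classical VRP.

**Theorem 3.** *Let $\phi\ge1+1/L$. There are a depot, a region of area at least $1/\phi$ in the unit square, and $N,Q$ with $\lceil N/Q\rceil=m$, for which $N$ independent uniform demands in the region admit, with probability at least $1-1/m$, a $k$-stable solution of cost at least*

$$L^{-31}\min\{m,\sqrt{\phi m}\}\cdot\mathrm{OPT}.$$

**Proof.** We may assume $\phi\le m$. We may also assume $m\ge L^{31}$, since otherwise an optimal solution of any admissible instance suffices. Let $B$ be the top strip, of height $Z/\phi$, of the square $[-10,Z-10]^2$. Its lower side has height at least $Z/(L+1)-10\ge L+1$, so (1) holds. Apply Theorem 2 and rescale. ∎

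With several depots, the ratio continues to grow after $\phi$ passes $m$. For large $\phi$, we adapt the stacked demands of Thompson and Psaraftis by spreading them over small discs.

**Theorem 4.** *Let $\phi\ge1+1/L$. There is a multidepot problem with independent demands, uniform on a region of area at least $1/\phi$ in the unit square, that with probability at least $1-1/m$ has a $k$-stable solution of cost at least $L^{-33}\sqrt{\phi m}\cdot\mathrm{OPT}$.*

**Proof.** For $\phi\le mL^4$, use Theorem 3. Otherwise let $\delta=1/\sqrt{\phi m}\le1/(mL^2)$. Space depots $o_1,\dots,o_m$ equally on a circle of radius $1/4$ about the center of the square. Let $D_j$ be a disc of radius $\delta$ whose center lies $6L\delta$ radially outward from $o_j$. Draw $N=mL^4$ demands from the union of the discs, and set $Q=L^4+L^3$. By the Chernoff bound, with probability at least $1-1/m$ every disc holds between $L^4-L^3$ and $Q$ demands.

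Assigning $D_j$ to vehicle $j$ shows, by F2, that $\mathrm{OPT}=O(mL^2\delta)$. Let $S$ instead assign to vehicle $j$ the opposite disc $D_{j'}$, where $j'=j+\lfloor m/2\rfloor \pmod m$. Then $f(S)=\Omega(m)$, and the ratio is $\Omega(\sqrt{\phi m}/L^2)$.

We claim that a demand $z\in D_i$, with $i\ne j'$, has detour at least $4L\delta$ between any two stops of route $j$. If both stops lie in $D_{j'}$, the detour is $\Omega(1/m)$, which suffices. Otherwise the stops are $o_j$ and some $q\in D_{j'}$, and there are two cases.

*Case 1* ($i=j$). The center of $D_j$ is farther from $q$ than $o_j$ is. The detour is therefore at least $6L\delta-2\delta$.

*Case 2* ($i\ne j$). Replacing $z,q$ by $o_i,o_{j'}$ changes the detour by $O(1/(mL))$. The angle $o_jo_io_{j'}$ is at most $2\pi/3$. By the law of cosines, the new detour is at least $\frac14\min\{|o_io_j|,|o_io_{j'}|\}=\Omega(1/m)$.

Now let a $k$-move reassign $t$ demands. Deleting them saves at most $4\delta t$, by F1. At least $t/L$ routes receive a demand, and each pays at least $4L\delta$, by the claim and F1. Hence $S$ is $k$-stable. ∎

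Take $L=\max\{k,\lceil200\ln m\rceil\}$. For fixed $k$ and $\varepsilon>0$, and all $\phi\ge1+\varepsilon$, Theorems 1, 3 and 4 give

$$R_{sm}=\tilde\Theta\big(\min\{m,\sqrt{\phi m}\}\big),\qquad R^{md}_{sm}=\tilde\Theta\big(\sqrt{\phi m}\big),$$

where $\tilde\Theta$ hides powers of $\log m$. The bounds still agree within a factor $m^{o(1)}$ when $k=m^{o(1)}$.

So far the distribution depends on $m$. We next show that the exponent $1/2$ cannot be lowered even in a guarantee whose constant may depend on the distribution.

**Theorem 5.** *For each $\varepsilon\in(0,1)$ there are a depot and a region $U\subset[0,1]^2$ of area at least $1-\varepsilon$ with the following property. For infinitely many $m$ there are $N,Q$ with $\lceil N/Q\rceil=m$ for which $N$ independent uniform demands in $U$ admit, with probability at least $1-2/m$, an $L$-stable solution of cost at least $L^{-31}\sqrt m\cdot\mathrm{OPT}$, where $L=\lceil200\ln m\rceil$.*

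**Proof.** Let $B_0=[\varepsilon/2,1]^2$ and $o=(\varepsilon/4,\varepsilon/4)$. Let $\theta_j=(3-2^{-j})\pi/4$, and let $C_j$ be the convex cone at $o$ with directions $[0,\theta_j]$. Then $B_0\subset C_0$.

Suppose that $B_{j-1}\subset C_{j-1}\setminus\{o\}$ is a finite union of closed rectangles with disjoint interiors. Magnify by $Z$, and choose coordinates so that $H$ extends from $o$ in direction $(\theta_{j-1}+\theta_j)/2$. The diameter of $H$ is $O(Z/L)$. The set $H'$ lies at distance $L/3$ from $o$ and subtends an angle $O(1/L)$. Thus, for all large $m$, the hypotheses of Theorem 2 hold and $H'\subset C_j$.

Apply that theorem with such an $m=m_j$, larger than its predecessors, to obtain $G_j$ and $N_j$. Rescale, and put $B_j=B_{j-1}\cup G_j$. Since $|G_j|\le1/L$, we may take $m_j$ so large that $|G_j|/|B_0|\le2^{-j}/(m_iN_i)$ for $1\le i<j$.

Let $U=\bigcup_jB_j$. With probability at least $1-1/m_i$, all of $N_i$ uniform demands in $U$ fall in $B_i$. Given this event, they are independent and uniform on $B_i$, and Theorem 2 applies. ∎

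These results differ from several other smoothed guarantees for local search. Besides the $O(\sqrt\phi)$ bound, 2-opt has ratio $O(\log(1/\sigma))$ under Gaussian noise of deviation $\sigma$ (Künnemann, Manthey and Veenstra 2023). For moves of single jobs between related machines, Brunsch et al. (2014) show that smoothing removes all dependence on the number of machines. In their work the dependence survives when jobs are restricted to prescribed machines. In our single-depot instances it survives although the vehicles are identical and each may serve any demand.

## 3. CONSTRUCTION OF STABLE SOLUTIONS

In this section, we prove Theorem 2. The plan is to send many vehicles side by side along one very long curve. Three obstacles stand in the way.

First, a route with a sharp corner can profit by handing its corner demand to a neighbor. We therefore use a spiral that is almost straight at the scale of an edge.

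Second, some random demands lie almost abreast of each other, and a single vehicle serves them only at the price of a steep edge. We therefore give each lane of the spiral a team of vehicles, which can separate such demands without outside help.

Third, routes are resequenced optimally after a move, and might cut across the spiral. We group the demands at regularly spaced stations, and show that a route visiting nearly every station must visit them in order.

### 3.1. The Curve

Let $J=m^6$ and $h=1/J$. Mark points $a_1<\dots<a_{2J+2}$ on the horizontal axis, with $a_{2J+1}=-5$ and $a_{2J+2}=5$. The two gaps adjacent to $a_{J+1}$ have length 1, and all remaining gaps have length $h$.

Join $a_i$ to $a_{2J+1-i}$ by an upper semicircle for $i\le J$. Join $a_i$ to $a_{2J+3-i}$ by a lower semicircle for $i\le J+1$. These semicircles form one arc, which meets the marked points in the order $2J+2,\,1,\,2J,\,3,\dots,2,\,2J+1$.

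Extend each end of the arc by an *arm*. The arm climbs the circle of radius 5 about the origin until its tangent points at $o$. It then follows that tangent, and stops at distance $L/2$ from $o$. The resulting curve $\Gamma$ has a continuous tangent, curvature at most 2, and length $T=\Theta(1/h)$.

**Lemma 1.** *Two points of $\Gamma$ at distance less than $h/4$ are joined by an arc of $\Gamma$ of length less than $h$.*

**Proof.** Call each semicircle and each arm a piece. On one piece, arc length is at most $\pi/2$ times chord length. Distinct pieces on the same side of the axis are at least $h$ apart. If the points are on opposite sides, their distances from the axis sum to less than $h/4$. They then reach marked points along arcs of total length less than $h/2$. These marked points are less than $h$ apart, so they coincide. ∎

Put

$$n=\lceil20LT/h\rceil+2,\qquad s=T/(n-2),\qquad \ell=s/L^7.$$

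Then $h/(21L)\le s\le h/(20L)$ and $ns^2=\Theta(1/L)$. Also $n=\Theta(LT^2)=\Theta(Lm^{12})$ and $n\ge m^{12}$.

For $1\le i\le n-1$, *station* $i$ is the point of $\Gamma$ at arc length $(i-1)s$. It carries Cartesian coordinates $(x,y)$ along the tangent and left normal of $\Gamma$. We regard the depot as station 0 at the start of a tour, and as station $n$ at the end.

### 3.2. The Demands

Define

$$r=\lfloor m/L^{28}\rfloor,\qquad \alpha=\frac{rL}{m}\le L^{-27},\qquad A=\frac{|B|}{1-\alpha},\qquad u=\frac{LA}{m(n-1)\ell}.$$

At each station $1,\dots,n-1$, place the $r$ *blocks*

$$[-\ell/2,\ \ell/2]\times[jL^7u,\ jL^7u+u],\qquad 0\le j<r.$$

The blocks with index $j$ form *lane* $j$, and $G$ is the union of all blocks. Since $A=O(L^4)$,

$$\frac{rL^7u}{\ell}=\frac{\alpha L^{21}A}{(n-1)s^2}=O(1/L).$$

Thus all blocks have $0\le y\le\ell/2$ and lie within distance $\ell$ of their station. By Lemma 1 and the curvature bound, they are disjoint. They lie in $H'$, with $|G|=\alpha A\le|B|/L$ and $|B\cup G|=A$. Moreover, $A\ge1/m$ gives $u\ge h/m^2$, so that

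$$h^2\le m^{-2}u^2/s.\tag{2}$$

Let $\bar Q=L(n-1)$ and $N=m\bar Q$. The expected number of demands is $L^2$ in a block, $L\bar Q$ in a lane, and $(m-rL)\bar Q$ in $B$. Give each lane a *team* of $L$ vehicles, and call the other $m-rL$ vehicles *ordinary*.

Cut each block into $4L$ equal *slices* according to $x$ and, separately, into $2L+1$ equal *bands* according to $y$. Cut $B$ into rectangular *tiles* with sides between $m^{-2}/2$ and $m^{-2}$. Let $V(Q)$ be the minimum cost of serving the demands in $B$ with the ordinary vehicles at capacity $Q$.

**Lemma 2.** *There is an integer $Q$, independent of the sample, with $Q\ge\bar Q+n^{2/3}$ and $\lceil N/Q\rceil=m$, such that the following hold together with probability at least $1-1/m$.*

*(a) Each slice holds at most $L/2$ demands, and each band holds at least one.*

*(b) Each lane, and the set $B$, holds at most $n^{2/3}$ demands more than expected.*

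*(c) Each tile holds more than $Lm$ demands.*

*(d) $V(Q)-V(Q+Lm)\le1/m$.*

**Proof.** A slice has mean $L/4$ and a band has mean at least $L/3$. By the Chernoff bound, each violates (a) with probability at most $e^{-L/12}\le m^{-16}$, and there are at most $m^{13}$ of them. The variances in (b) sum to at most $N$, so (b) fails with probability at most $N/n^{4/3}\le L/m^3$ by Chebyshev's inequality. Since $N/A\ge m^{12}$, each of the at most $m^5$ tiles has mean at least $m^7$. Thus (c) fails with probability less than $m^{-3}$.

Let $Q_j=\bar Q+\lceil n^{2/3}\rceil+jLm$ for $0\le j\le m^5$. Each $Q_j$ is at most $\bar Q+3n^{2/3}$, so $\lceil N/Q_j\rceil=m$. Under (b), capacity $Q_0$ is feasible for the ordinary vehicles. The differences $V(Q_j)-V(Q_{j+1})$ are then nonnegative, and sum to at most $3mZ$ by F3. Define them to be zero when (b) fails. For some $j$, the expected difference is at most $3Z/m^4$. With $Q=Q_j$, Markov's inequality bounds the additional probability that (d) fails by $3Z/m^3$. ∎

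From now on, fix this $Q$ and a sample satisfying Lemma 2. By (a), each block holds between $L$ and $2L^2$ demands.

### 3.3. Optimal Tours

Let $d$ be Euclidean distance, except that $d(o,p)=d(p,o)=|op|-L/2+s$. This changes all nonempty tour lengths by the same constant. For a demand $p$ at station $i$, put $t(p)=is+x(p)$. Put $t(o)=0$ at the start of a tour and $t(o)=ns$ at the end.

The tangent of $\Gamma$ turns by at most $2h$ along an arc of length $h$. Hence, for demands whose stations are within arc length $h$,

$$d(p,q)=\sqrt{(t(q)-t(p))^2+(y(q)-y(p))^2}+O(h^2),\tag{3}$$

with no error if they share a station. The arms point at the depot. Therefore, for stations within arc length $h$ of the appropriate end,

$$d(o,q)=t(q)+O(h^2),\qquad d(p,o)=ns-t(p)+O(h^2).\tag{4}$$

These estimates cover all pairs of stations whose indices differ by at most $L+1$.

For stops at stations $i$ and $j$, let $\Delta$ be the distance between $i$ and $j$ on the cycle of integers modulo $n$. Then

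$$d(p,q)\ge s\min\{\Delta,2L\}-2\ell.\tag{5}$$

For the pairs covered by (3) and (4), this is immediate. For other pairs of demands, it follows from Lemma 1 and $2Ls\le h/10$. For other pairs involving the depot, note that a point of $\Gamma$ at arc length more than $h$ from both ends is at least $L/2+h$ from $o$.

Call a tour *orderly* if, in one of its two orientations, its station indices never decrease. We always use that orientation.

**Lemma 3.** *Let a set of demands in $G$ have at most $3L^2$ members at each station and miss at most $L$ stations. Then every shortest tour through this set and $o$ is orderly.*

**Proof.** Let $\tau$ be a tour that is not orderly. Count the depot as one station, and let $n'\ge n-L$ be the number of occupied stations. Give each edge the weight $\min\{\Delta,2L\}$, and write the weight of $\tau$ as $n+W$.

We first show that $W\ge1$. At least $n'$ edges have positive weight, so this holds if some edge has weight $2L$. Otherwise $\tau$ projects to a closed walk of length $n+W$ on the $n$-cycle. If its winding number is zero, its length is at least $2(n'-1)>n$. If not, its length is at least $n$, with equality only for an orderly tour.

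A *run* is a maximal sequence of consecutive stops at one station. Let $\tau$ have $n'+D_1$ runs, and $D_2$ edges with $\Delta\ge2$. Then $n'+D_1+D_2\le n+W$, so $D_1+D_2\le W+L\le2LW$.

Call an occupied station $i$ *intact* if it has one run, joined at one end to station $i-1$ and at the other to station $i+1$. Any other occupied station has several runs, or meets an edge with $\Delta\ge2$, or is joined twice to one adjacent station, which then has several runs. There are thus at most $D_1+2D_2+2D_1\le6LW$ such stations.

Form an orderly tour $\tau'$ by keeping the run at each intact station $i$, starting from the end joined to station $i-1$, and ordering the other stations internally in any way. Edges within or between intact stations are preserved. Hence $\tau'$ differs from $\tau$ by an exchange of at most $6LW(3L^2+1)\le24L^3W$ edges.

By (5), each removed edge has length at least $s$ times its weight, less $2\ell$. By (3) and (4), each added edge has length at most $s$ times its weight, plus $2\ell$. Since $\tau'$ has weight $n$,

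$$d(\tau)-d(\tau')\ge sW-96L^3W\ell>0.\qquad∎$$

### 3.4. Four Operations

Define the *excess* of a directed edge by

$$e(p,q)=d(p,q)-\big(t(q)-t(p)\big).$$

The length of an orderly tour is a constant plus its total excess. Edges within a station have nonnegative excess. We use the inequalities

$$\frac{Y^2}{2\sqrt{X^2+Y^2}}\le\sqrt{X^2+Y^2}-X\le\frac{Y^2}{2X},\tag{6}$$

of which the second requires $X>0$. Put $\omega=u^2/\ell$ and $\beta=2u^2/s=2\omega/L^7$.

A *link* is an edge that advances by at least one and at most $L+1$ stations, and either stays in one lane or meets the depot. By (2), (3), (4) and (6), every link has $|e|\le\beta$.

The following operations act on orderly tours of team vehicles, and leave them orderly. We assume that each tour serves a demand of its own lane at all but at most $L$ stations. A demand served by the team of another lane is *foreign*. The last three operations apply to tours without foreign demands, in which every edge between stations is a link.

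**Shedding.** *Deleting all foreign demands from a tour that has any saves at least $L^5\omega$.*

Delete them one at a time. No deletion increases the length, so consider the last one, of a demand $z$ with predecessor $p$ and successor $q$. The station indices of $p$ and $q$ differ by at most $L+1$. The $y$-coordinate of $z$ differs by at least $\delta=L^7u/2$ from every $y$-coordinate in the tour's lane.

If $p$ and $q$ are demands, (3) and F4 give a saving of at least $\delta^2/(Ls)-O(h^2)$. If $p=o$, then by (4) the saving is $e(z,q)+O(h^2)$, which is at least $\delta^2/(4Ls)-O(h^2)$ by (6). The case $q=o$ is symmetric. Finally, $\delta^2/(4Ls)=L^6\omega/16$, and (2) absorbs the error.

**Dealing.** *All demands of a block, including any that are currently unserved, can be reassigned to its team, with at least one for each vehicle, at an extra cost of at most $4L^3\omega+4L\beta$.*

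Sort the demands by $x$ and deal them to the $L$ vehicles in rotation. Each vehicle visits its share in that order. Two adjacent slices hold at most $L$ demands, so successive demands of one vehicle differ in $x$ by at least $\ell/(4L)$. By (6), each of the at most $2L^2$ new edges within the block has excess at most $2L\omega$. The old edges within the block had nonnegative excess, and at most $4L$ links are added or removed.

**Splitting.** *Suppose that a team serves all demands of a block, but one of its vehicles serves none. Then this vehicle can take some, but not all, of a teammate's demands in the block, with a saving of at least $\omega/(54L^4)-5\beta$.*

Choose a demand from each of the $L+1$ odd-numbered bands. Two of them lie on the same tour, and their $y$-coordinates differ by at least $u/(3L)$. By (6) and the triangle inequality, the path between them has excess at least $\omega/(27L^2)$. This path stays in the block and has fewer than $2L^2$ edges, so one edge has excess at least $\omega/(54L^4)$. Delete that edge and give the remainder of the run, in its existing order, to the absent vehicle. Two links are removed and three are added.

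The *overload* of a set of tours is the sum of the amounts by which their loads exceed $Q$.

**Balancing.** *Suppose that a team serves exactly the demands of its lane, and each of its tours visits every station. If its overload is positive, the overload can be reduced by at least 1, with these properties preserved, at an extra cost of at most $4\beta$.*

Take an overloaded tour and a least loaded teammate. By Lemma 2(b), the latter has load at most $\bar Q+n^{2/3}/L\le Q-2L^2$. Exchange their portions after station $i$. This replaces two links by two others. The net load passed to the teammate is zero for $i=n-1$ and positive for $i=0$, and it changes by at most $2L^2$ between consecutive values of $i$. For some $i$, it therefore lies between 1 and $2L^2$.

### 3.5. Stability

Call a feasible solution *regular* if the ordinary vehicles serve exactly the demands in $B$, each team serves exactly those in its lane, and each team vehicle visits every station. Regular solutions exist. Lemma 2(b) provides for the ordinary vehicles, and for the teams we deal every block and then balance. Let $S^*$ be a regular solution of minimum cost. Its ordinary routes cost $V(Q)$ in total.

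**Lemma 4.** *The solution $S^*$ is $L$-stable.*

**Proof.** Let $S$ arise from $S^*$ by an $L$-move. There are two cases.

*Case 1* (Some demand passes between an ordinary vehicle and a team vehicle). Let $S^-$ be $S^*$ with the reassigned demands deleted. There are at most $Lm$ of them.

A deleted demand of a team route is within distance $h$ of a remaining demand of that route, because the route still visits one of any $L+1$ consecutive stations. By F1, the team routes save at most $2hLm$.

By Lemma 2(c), each deleted demand in $B$ shares a tile with a remaining demand. It can join the route of that demand at cost at most $3m^{-2}$. Doing this for all of them gives loads at most $Q+Lm$. Thus the ordinary routes of $S^-$ cost at least $V(Q+Lm)-3L/m$. By Lemma 2(d),

$$f(S^-)\ge f(S^*)-2hLm-3L/m-1/m>f(S^*)-1/Z.$$

By (1), some route of $S^-$ receives in $S$ a demand at distance at least 1 from the convex hull of its stops, depot included. By F4, this demand alone adds at least $2/(\sqrt2Z+1)\ge1/Z$ to the optimal tour length. By F1, $f(S)\ge f(S^-)+1/Z>f(S^*)$.

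*Case 2* (No such demand exists). Each team route of $S$ has at most $2L^2+L$ demands per station, and serves its own lane at all but at most $L$ stations. By Lemma 3, its optimal tour is orderly. We turn $S$ into a regular solution as follows.

*Step 1.* Shed all foreign demands. If $w$ tours are affected, at most $Lw$ demands become unserved.

*Step 2.* Deal each block that contains an unserved demand. There are at most $Lw$ such blocks.

*Step 3.* Split until every team vehicle visits every station. Each split fills one omission and creates none. Let $v$ be the number of splits.

*Step 4.* Balance until the overload is zero.

No step makes a tour lose its last own-lane demand at a station, so the assumption of Section 3.4 holds throughout. The overload is zero after Step 1, and each deal or split raises it by at most $2L^2$. Step 4 therefore costs at most $8L^2\beta(Lw+v)$. The total saving is at least

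$$w\Big[L^5\omega-L\big(4L^3\omega+4L\beta+8L^2\beta\big)\Big]+v\Big[\frac{\omega}{54L^4}-5\beta-8L^2\beta\Big].$$

Since $\beta=2\omega/L^7$ and $L$ is large, both brackets are positive. We have obtained a regular solution of cost at most $f(S)$, so $f(S^*)\le f(S)$. ∎

### 3.6. The Ratio

Each of the $rL\ge m/(2L^{27})$ team routes in $S^*$ visits every station. By (5), it has length at least $T/2$. Hence

$$f(S^*)=\Omega(mT/L^{27}).$$

To bound OPT, we build one tour through all demands. A station has at most $2L^2r$ demands, in a rectangle with sides $\ell$ and $rL^7u\le\ell$. Since $\ell u=L^2A/N$, F2 gives a tour through them of length $O(rL^{11/2}\sqrt{A/N}+\ell)$. Join these tours along $\Gamma$. Because $(n-1)rL^2=\alpha N$, the total length is

$$O\big(\alpha L^{7/2}\sqrt{AN}+T\big)=O\big(\sqrt{AN}+T\big).$$

The set $B$ has at most $4Am^4$ tiles, all occupied. By F2 and concavity, tours within the tiles have total length $O(\sqrt{AN})$. A tour through one demand of each tile has length $O(Zm^2\sqrt A)$, which is also $O(\sqrt{AN})$. Joining all these tours to the depot and applying F3 gives

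$$\mathrm{OPT}=O\big(\sqrt{AN}+T+mZ\big)=O\big(L^3T\sqrt{m/\phi}\big).$$

Here we used $A=O(L^4/\phi)$, $N=O(mL^2T^2)$, $\phi\le m$ and $T\ge mZ$. Therefore $f(S^*)/\mathrm{OPT}=\Omega(L^{-30}\sqrt{\phi m})$, which exceeds $L^{-31}\sqrt{\phi m}$. Together with Lemmas 2 and 4, this proves Theorem 2. ∎

## 4. CONCLUSION

We have determined how much of the poor worst-case behavior of cyclic $k$-transfers survives when demand locations have bounded densities. For fixed $k$ and $\phi$ bounded away from 1, and up to logarithmic factors, the single-depot ratio $m$ becomes $\min\{m,\sqrt{\phi m}\}$ and the unbounded multidepot ratio becomes $\sqrt{\phi m}$. Optimal sequencing of an arbitrary assignment already achieves both. Exact route costs, cycles of every length and dummy demands cannot improve these guarantees by more than logarithmic factors.

The results are asymptotic. The main construction uses about $m^{13}$ demands, and we have not tried to reduce the powers of $L$. Like the original worst-case theorems, ours concern the worst local optimum, and do not say which one is reached from a given starting solution. They also do not cover exchanges of route segments with arbitrarily many demands. The main question left open is whether a ratio near $\sqrt m$ occurs at $\phi=1$, the uniform distribution on the entire square.
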